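# Two Observations per Subject Identify a Logistic Gaussian Distribution-Valued Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for longitudinal distribution-valued data usually begin by estimating each distribution, which requires many draws at every visit. We show that this step can be omitted when the log-densities form, up to normalization, a continuous Gaussian field on $[0,1]\times[0,1]^d$, with unknown mean and unknown covariance of arbitrary rank. Two visits at random times, with one draw at each, determine the law of the entire process. For fixed numbers of visits and of draws per visit, both at least two, the inversion is Lipschitz stable on classes of fields with bounded expected supremum. This gives the minimax squared-error rate $n^{-\beta/(\beta+d+1)}$ for the latent covariance, from $n$ subjects, over Sobolev classes of order $\beta>d+1$. For $d=1$ and $\beta>4$, the same rate is an upper bound for the Wasserstein barycenter, the transport covariance, its simple eigenfunctions and the excess risk of trajectory prediction. The proofs rest on a Gaussian concavity theorem, which also shows that a logistic-normal distribution on a simplex is determined by its first two moments.

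## 1 Introduction

Functional data analysis can recover the dynamics of a population without recovering any of its trajectories. Two measurements per subject at random times identify the mean and covariance of a real-valued process. For a Gaussian process they therefore identify the whole law, including the best predictor of each trajectory (Yao et al., 2005).

When the values of the process are distributions, there is a second level of sampling, since a visit reveals only some draws from the current distribution. Wasserstein and transformation methods ordinarily assume that the distributions are known or can be estimated individually (Panaretos and Zemel, 2016; Petersen and Müller, 2016; Bigot et al., 2017; Dubey and Müller, 2020). Zhou and Müller (2023) introduced a latent Gaussian process to accommodate a bounded number of visits. In their model each subject moves along a single transport direction. The number $m$ of draws per visit must diverge, and their sampling error becomes negligible for $m\gtrsim n^{3/2+\epsilon}$ or $m\gtrsim n^{2+\epsilon}$, depending on the assumptions.

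This raises the question whether latent Gaussianity can overcome both kinds of sparsity at once. Some structural assumption is necessary, because a bounded number of draws does not in general identify even the barycenter. For barycenter estimation from finite samples, see Peng et al. (2026) and arXiv:2612.35086.

We answer the question affirmatively for the logistic Gaussian model of Leonard (1978) and Lenk (1988), extended to include time. Steyer and Greven (2023) fit a static version to sparsely sampled densities by a Monte Carlo EM algorithm. Pairs of draws reveal the second moments of the random densities, as in Wu et al. (2013). The difficulty is to pass from these moments to the Gaussian parameters. For log-Gaussian Cox processes this only requires a logarithm (Møller et al., 1998), but the random normalizing constant of a density destroys that formula. Expansions of the kind used by Hall et al. (2008) require small latent variation. Even for the finite-dimensional logistic-normal distribution (Aitchison and Shen, 1980), which underlies the correlated topic model (Blei and Lafferty, 2007), we know of no earlier proof that two moments determine the parameters for an arbitrary number of categories.

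Our main tool is a concavity property. After a Legendre transform in the mean, the expected log-normalizing constant is strictly concave in the covariance. The bound on its curvature does not depend on the number of categories. It therefore yields global identification and Lipschitz stability in infinite dimension, without rank or small-variance conditions.

Section 2 connects latent fields with transports, and Section 3 introduces the design and the estimators. Section 4 contains the results and Section 5 a discussion. All proofs are in the Supplement.

## 2 Distributions, transports and latent fields

Let $\mathcal D=[0,1]$ and $\mathcal S=[0,1]^d$. We write $\|\cdot\|$ for the Lebesgue $L^2$ norm in all free arguments. Suppose that the distribution $X(t)$ has a positive density $f_t(x)$, jointly continuous on $\mathcal D\times\mathcal S$. There is a unique continuous field $Z$ such that

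$$
f_t(x)=\frac{e^{Z(t,x)}}{\int_{\mathcal S}e^{Z(t,y)}dy},\qquad \int_{\mathcal S}Z(t,x)\,dx=0. \tag{1}
$$

For $d=1$, let $F_t$ and $Q_t$ be the distribution and quantile functions of $X(t)$. Then $Z(t,\cdot)$ is the centered log-derivative of $F_t$, the optimal transport from $X(t)$ to the uniform distribution. The 2-Wasserstein distance $d_W$ is the $L^2$ distance between quantile functions, and the barycenter $X_\oplus(t)$ has quantile function $Q_{\oplus,t}=\mathbb E Q_t$.

The transport process $T(t)=Q_t\circ Q_{\oplus,t}^{-1}$ has the identity as its mean. Its covariance, in quantile coordinates, is

$$
\mathcal C(s,u;t,v)=\operatorname{Cov}\{Q_s(u),Q_t(v)\}=\sum_k\lambda_k\phi_k(s,u)\phi_k(t,v).
$$

The $\phi_k$ are the Wasserstein functional principal components.

We impose Gaussianity on the field in (1). This differs from, and does not contain, the model $T(t)=U(t)\odot T_0$ of Zhou and Müller (2023), where $U$ is a transformed scalar Gaussian process. In (1), a subject can vary along infinitely many directions over time.

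## 3 Modeling sparsely sampled distributional processes

### 3.1 Latent Gaussian model

Let $Z$ be Gaussian with law $P$, mean $\mu_t(x)$ and covariance $\Sigma_{st}(x,y)$. We replace the mean by the equivalent parameter

$$
\theta_t(x)=\mu_t(x)+\tfrac12\Sigma_{tt}(x,x)-\tfrac12\int\Sigma_{tt}(y,y)\,dy .
$$

For two laws $P,P'$, put

$$
\Delta_t=\|\theta_t-\theta'_t\|+\|\Sigma_{tt}-\Sigma'_{tt}\|,\qquad
\Delta^2(P,P')=\int\Delta_t^2\,dt+\iint\|\Sigma_{st}-\Sigma'_{st}\|^2\,ds\,dt .
$$

A subject is seen at times $t_1,\dots,t_N$. Given these times and $Z$, one observes independent draws $Y_{jk}\sim X(t_j)$, $k=1,\dots,m$. Write $O=(t_j,Y_{jk})_{j,k}$ for the resulting record. The conditional density of the draws given the times is

$$
q_P(O)=\mathbb E_P\prod_{j=1}^N\prod_{k=1}^m f_{t_j}(Y_{jk}),
$$

where the expectation is over $Z$ only. Two draws taken at times $s$ and $t$ have density

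$$
r_{st}(x,y)=\mathbb E_P\{f_s(x)f_t(y)\}.
$$

### 3.2 Estimators and predictors

Let $O_1,\dots,O_n$ be independent records, and let $\Theta$ be a class of laws. Denote by $\mathcal N(\epsilon)$ the smallest cardinality of an $\epsilon$-net of $(\Theta,\Delta)$. The estimator $\hat P$ maximizes $\prod_iq_P(O_i)$ over such a net. Every other quantity is estimated by its value under $\hat P$. No subject-level distribution is estimated in this step.

For $d=1$, the best predictor of $X(t)$ from the record $O$ of a new subject, under squared Wasserstein loss, is the distribution $\tilde X_P(t)$ with quantile function

$$
\tilde Q_{P,t}(u)=\frac{\mathbb E_P\{Q_t(u)\prod_{j,k}f_{t_j}(Y_{jk})\}}{q_P(O)}. \tag{2}
$$

This is an average of quantile functions, so the estimated predictor $\tilde X_{\hat P}(t)$ is always a distribution on $\mathcal S$.

## 4 Theoretical results

### 4.1 General assumptions

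**Assumption 1.** The field $Z$ in (1) is Gaussian and has continuous paths.

**Assumption 2.** The numbers $N\ge2$ and $m\ge1$ are fixed. The visit times are independent of $Z$ and i.i.d., with a density bounded away from zero and infinity.

Let $\mathcal G_M$ be the class of laws that satisfy Assumption 1 and $\mathbb E\|Z\|_\infty\le M$. Every law that satisfies Assumption 1 belongs to some $\mathcal G_M$. Degenerate covariances are allowed. The next condition is needed only for Theorem 5.

**Assumption 3.** We have $d=1$, and for every $t$ the path $Z(t,\cdot)$ is almost surely absolutely continuous, with $\mathbb E\|\partial_xZ(t,\cdot)\|^2\le M^2$.

The constants $c,C>0$ may depend on $M,N,m$, the design bounds and the class under consideration, but not on $n$.

### 4.2 Identification and stability

**Theorem 1.** *Under Assumptions 1 and 2, the law of $(t_1,Y_{11},t_2,Y_{21})$ determines the law of the process $\{X(t):t\in\mathcal D\}$.*

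In particular, for $d=1$, two draws per subject determine the barycenter curve, the transport covariance and all predictors (2). One draw does not suffice, and Gaussianity cannot simply be dropped.

**Proposition 1.**

*(a) Every process that satisfies Assumption 1 has the same law of $(t_1,Y_{11})$ as some deterministic process.*

*(b) For $d=1$ and any finite $N,m$, there are two processes with smooth densities in $[1/2,3/2]$, not required to satisfy Assumption 1, that have the same law of $O$ and different barycenters.*

Theorem 1 derives from a finite-dimensional result. Let $\mathcal P_K$ be the set of positive semidefinite $K\times K$ matrices with $\Sigma\mathbf 1=0$. For a probability vector $\pi$ with positive entries, define

$$
G_\pi(\Sigma)=\min_{\mu\in\mathbb R^K}\Big\{\mathbb E\log\sum_{i=1}^Ke^{\mu_i+W_i}-\pi^\top\mu\Big\},\qquad W\sim N(0,\Sigma).
$$

This is an entropically regularized version of Fernique's functional, the supremum of $\mathbb EW_I$ over couplings with $I\sim\pi$.

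**Theorem 2.** *The function $G_\pi$ is strictly concave on $\mathcal P_K$. Suppose that $p_i=e^{Z_i}/\sum_je^{Z_j}$, where $Z\sim N(\mu,\Sigma)$ and $\Sigma\in\mathcal P_K$, and let $\pi=\mathbb Ep$ and $R=\mathbb Epp^\top$. Then $\Sigma$ is the unique maximizer over $\mathcal P_K$ of*

$$
S\longmapsto G_\pi(S)-\tfrac12\operatorname{tr}\{(\operatorname{diag}\pi-R)S\},
$$

*and $\mu$ is the minimizer in $G_\pi(\Sigma)$, unique up to a multiple of $\mathbf 1$. Hence a logistic-normal distribution is determined by its first two moments.*

Recovering $\mu$ from $\pi$ when $\Sigma$ is known is the familiar share inversion of Berry (1994). The new part is the recovery of $\Sigma$. The proof is quantitative and gives the following bounds.

**Theorem 3.** *For all $P,P'\in\mathcal G_M$ and $s,t\in\mathcal D$,*

$$
\Delta_t\le C\|r_{tt}-r'_{tt}\|, \tag{3}
$$

$$
\|\Sigma_{st}-\Sigma'_{st}\|\le C\big(\|r_{ss}-r'_{ss}\|+\|r_{tt}-r'_{tt}\|+\|r_{st}-r'_{st}\|\big), \tag{4}
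$$

*where $C$ depends only on $M$. Under Assumption 2, $\|q_P-q_{P'}\|\le C\Delta(P,P')$. If also $m\ge2$, then*

$$
c\,\Delta(P,P')\le\|q_P-q_{P'}\|\le C\,\Delta(P,P'). \tag{5}
$$

The densities $q_P$ are uniformly bounded above and below on $\mathcal G_M$. Thus (5) also holds for the Hellinger distance between the laws of the records.

### 4.3 Asymptotics

By (5), the nonlinear link (1) causes no ill-posedness, and rates are governed by the metric entropy of the latent class.

**Theorem 4.** *Let $\Theta\subset\mathcal G_M$ be totally bounded under $\Delta$, and let Assumption 2 hold with $m\ge2$. Then*

$$
\sup_{P\in\Theta}\mathbb E\,\Delta^2(\hat P,P)\le C\Big\{\epsilon^2+\frac{1+\log\mathcal N(\epsilon)}n\Big\}.
$$

*If $\log\mathcal N(\epsilon)\asymp\epsilon^{-\gamma}$ as $\epsilon\to0$, for some $\gamma>0$, then the minimax risk for $\Delta^2$ has order $n^{-2/(2+\gamma)}$. It is attained by $\hat P$ with $\epsilon=n^{-1/(2+\gamma)}$.*

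For $L>0$, let $\Theta_\beta$ consist of the laws in Assumption 1 with

$$
\|\theta\|_{H^\beta([0,1]^{d+1})}+\|\Sigma\|_{H^\beta([0,1]^{2d+2})}\le L .
$$

**Corollary 1.** *Let Assumption 2 hold and put $\rho_n=n^{-\beta/(\beta+d+1)}$.*

*(a) If $m\ge2$ and $\beta>d+1$, the minimax risks over $\Theta_\beta$ for $\Delta^2$ and for $\|\hat\Sigma-\Sigma\|^2$ both have order $\rho_n$. They are attained by $\hat P$ with $\epsilon^2=\rho_n$.*

*(b) If $m=1$ and $\beta>d+3$, the same estimator satisfies $\sup_{P\in\Theta_\beta}\mathbb E\Delta^2(\hat P,P)\le C\rho_n^{2/3}$.*

The rate in (a) is the usual nonparametric rate for a function of $2d+2$ arguments. The last result transfers these bounds to the Wasserstein geometry.

**Theorem 5.** *Let Assumption 2 hold and let $P,P'\in\mathcal G_M$ satisfy Assumption 3. Then*

$$
\int d_W^2\{X_\oplus(t),X'_\oplus(t)\}\,dt+\|\mathcal C-\mathcal C'\|^2\le C\Delta^2(P,P'),
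$$

$$
\mathbb E_P\int\big[d_W^2\{X(t),\tilde X_{P'}(t)\}-d_W^2\{X(t),\tilde X_P(t)\}\big]dt\le C\Delta^2(P,P').
$$

*If $\delta_k=\inf_{j\ne k}|\lambda_j-\lambda_k|>0$, then, with a suitable choice of sign, $\|\phi_k-\phi'_k\|^2\le C\delta_k^{-2}\Delta^2(P,P')$.*

For $d=1$ and $\beta>4$, Assumption 3 holds uniformly on $\Theta_\beta$. Taking $P'=\hat P$ gives risks $O(\rho_n)$ with two visits and two draws per visit, and $O(\rho_n^{2/3})$ with two visits and one draw per visit. For eigenfunctions there is the additional factor $\delta_k^{-2}$.

## 5 Concluding remarks

In the logistic Gaussian model, pooling across subjects compensates both for infrequent visits and for small samples at each visit. The law of the process can be estimated consistently even though no individual distribution can. Proposition 1 shows that this conclusion depends on the model.

Optimality is claimed only in Theorem 4 and Corollary 1(a). The rates for $m=1$ and for the Wasserstein functionals are upper bounds, and we have not tracked the dependence on growing $N$ and $m$. The net estimator is a theoretical device, although Theorem 2 suggests moment estimators based on convex optimization.

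The concavity theorem has uses outside distributional data. If $\Sigma$ is invariant under a transitive permutation group, then $\mu=0$ is the minimizer for uniform $\pi$. Hence $\mathbb E\log\sum_ie^{W_i}$ is concave on the covariances invariant under that group. For example, the zero-field Sherrington–Kirkpatrick free energy is concave in the squared inverse temperature at every finite system size. Auffinger and Chen (2016) proved such concavity for the limiting free energy.

## Supplement: Proofs

### S.1 A variance inequality

For a positive probability vector $p$, write $J=\operatorname{diag}p-pp^\top$. For a matrix $B$, let $|B|_p^2=\sum_{i,j}p_ip_jB_{ij}^2$. For symmetric $B$, let

$$
\tilde B_{ij}=B_{ij}-(Bp)_i-(Bp)_j+p^\top Bp .
$$

For random vectors, taken modulo multiples of $\mathbf 1$, put $\langle w,w'\rangle_*=\mathbb E\,w^\top Jw'$.

**Lemma S.1.** *Let $p_i=e^{Z_i}/\sum_je^{Z_j}$, where $Z$ is Gaussian with any mean and $\max_i\operatorname{Var}Z_i\le\sigma^2$. For every symmetric $B$,*

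$$
\min_{a\in\mathbb R^K}\|Bp-a\|_*^2\le\frac{\sigma^2}{1+2\sigma^2}\,\mathbb E|\tilde B|_p^2 .
$$

What matters below is that the constant is less than $1/2$ for every $\sigma$. The inequality of Brascamp and Lieb (1976) gives only $\sigma^2/(1+\sigma^2)$. We use the $L^2$ method of Hörmander (1965) and retain the Hessian term, as Cordero-Erausquin et al. (2004) do in another setting. The additional device is a family of vector fields whose $p$-average vanishes and whose differences are gradients.

*Proof.* We may assume $\sigma>0$. Write $Z_i=\mu_i+z_i^\top g$, where $|z_i|\le\sigma$ and $g$ is a standard Gaussian vector with density $\varphi$. Derivatives are taken in $g$. Put

$$
\xi_i=z_i-\sum_jp_jz_j,\qquad \Gamma=\sum_jp_j\xi_j\xi_j^\top\preceq\sigma^2I .
$$

Then $\nabla p_i=p_i\xi_i$ and $-\nabla^2\log(p_i\varphi)=I+\Gamma$.

*Step 1: test functions.* For smooth compactly supported $u_1,\dots,u_K$, define

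$$
v_i=\nabla u_i-\sum_jp_j\nabla u_j,\qquad h_i=-\frac{\operatorname{div}(p_i\varphi v_i)}{p_i\varphi}.
$$

Since $\sum_ip_iv_i=0$, we have $\sum_ip_ih_i=0$, and so $(Jh)_i=p_ih_i$.

For a density $e^{-V}$, let $\delta v=-\operatorname{div}v+\nabla V^\top v$. Two integrations by parts give the Bochner identity

$$
\int(\delta v)^2e^{-V}=\int\big[v^\top\nabla^2V\,v+\operatorname{tr}\{(Dv)^2\}\big]e^{-V}.
$$

Apply this with $e^{-V}=p_i\varphi$ and sum over $i$:

$$
\|h\|_*^2=\mathbb E\sum_ip_i\big[|v_i|^2+v_i^\top\Gamma v_i+\operatorname{tr}\{(Dv_i)^2\}\big]. \tag{S1}
$$

*Step 2: the three terms.* Let $A_{ij}=v_i^\top\xi_j$ and $S=(A+A^\top)/2$. Then

$$
\sum_ip_iv_i^\top\Gamma v_i=|A|_p^2,\qquad \sum_ip_i|v_i|^2\ge\sigma^{-2}|A|_p^2\ge\sigma^{-2}|S|_p^2 .
$$

Differentiating $\sum_ip_iv_i=0$ gives

$$
\bar D:=\sum_ip_iDv_i=-\sum_ip_iv_i\xi_i^\top .
$$

The matrix $Dv_i-\bar D=\nabla^2u_i-\sum_jp_j\nabla^2u_j$ is symmetric, so its square has nonnegative trace. Therefore

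$$
\sum_ip_i\operatorname{tr}\{(Dv_i)^2\}\ge\operatorname{tr}(\bar D^2)=\sum_{i,j}p_ip_jA_{ij}A_{ji}=2|S|_p^2-|A|_p^2 .
$$

Substituting in (S1),

$$
\|h\|_*^2\ge(2+\sigma^{-2})\,\mathbb E|S|_p^2 . \tag{S2}
$$

*Step 3: pairing with $Bp$.* Integration by parts gives

$$
\langle h,Bp\rangle_*=\mathbb E\sum_ip_iv_i^\top\nabla(Bp)_i=\mathbb E\sum_{i,j}p_ip_jB_{ij}A_{ij}=\mathbb E\sum_{i,j}p_ip_j\tilde B_{ij}S_{ij}.
$$

The last equality holds because the rows and columns of $A$ have $p$-mean zero and $\tilde B$ is symmetric. By the Cauchy–Schwarz inequality and (S2),

$$
\langle h,Bp\rangle_*^2\le\frac{\sigma^2}{1+2\sigma^2}\,\|h\|_*^2\;\mathbb E|\tilde B|_p^2 . \tag{S3}
$$

*Step 4: density.* Consider the Hilbert space of $\mathbf 1^\perp$-valued functions of $g$ with finite norm $\|\cdot\|_*$. The functions $h$ of Step 1, taken modulo $\mathbf 1$, form a linear subspace orthogonal to the constants. We claim that only the constants are orthogonal to this subspace.

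Note that $\varphi Jh=-\sum_\alpha\partial_\alpha(\varphi J\partial_\alpha u)$. If $w$ is orthogonal to every $h$, then

$$
\sum_\alpha\partial_\alpha(\varphi J\partial_\alpha w)=0
$$

in the sense of distributions. On $\mathbf 1^\perp$ the matrix $\varphi J$ is smooth and positive definite. After multiplication by its inverse, the principal part of the system is the Laplacian, so $w$ is smooth by elliptic regularity. Testing against $\chi^2w$, for a smooth compactly supported $\chi$, gives

$$
\mathbb E\,\chi^2\sum_\alpha(\partial_\alpha w)^\top J\,\partial_\alpha w\le4\,\mathbb E\,|\nabla\chi|^2\,w^\top Jw .
$$

Let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$. It follows that $w$ is constant, which proves the claim.

Thus the distance from $Bp$ to the constants equals the supremum of $\langle h,Bp\rangle_*/\|h\|_*$, and (S3) completes the proof. ∎

### S.2 Gaussian interpolation

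Let a Gaussian vector have a continuously differentiable mean $\mu_\lambda$ and covariance $\Sigma_0+\lambda B$, $\lambda\in[0,1]$. For smooth $\Phi$ whose derivatives grow at most exponentially, the standard interpolation formula is

$$
\frac d{d\lambda}\mathbb E\Phi=\mathbb E\mathcal A\Phi,\qquad \mathcal A=\sum_i\dot\mu_i\partial_i+\tfrac12\sum_{i,j}B_{ij}\partial_i\partial_j .
$$

With $[\Phi,\Phi']=\sum B_{ij}\,\partial_i\Phi\,\partial_j\Phi'$, the chain rule reads

$$
\mathcal A\Psi(\Phi_1,\dots,\Phi_l)=\sum_k\Psi_k\,\mathcal A\Phi_k+\tfrac12\sum_{k,k'}\Psi_{kk'}\,[\Phi_k,\Phi_{k'}]. \tag{S4}
$$

Put $a_i=\dot\mu_i+B_{ii}/2$. From $\partial_jp_i=J_{ij}$ and $\partial_j\partial_kp_i=p_i\{(\delta_{ij}-p_j)(\delta_{ik}-p_k)-J_{jk}\}$, we obtain

$$
\mathcal Ap=J(a-Bp),\qquad [p_i,p_j]=(JBJ)_{ij}=p_ip_j\tilde B_{ij}. \tag{S5}
$$

We also need the version for fields. Let $P,P'\in\mathcal G_M$ have independent centered parts $W,W'$, and set

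$$
Z_\lambda=(1-\lambda)\mu+\lambda\mu'+\sqrt{1-\lambda}\,W+\sqrt\lambda\,W',\qquad a_t=\theta'_t-\theta_t,\qquad B_{st}=\Sigma'_{st}-\Sigma_{st}.
$$

The expected supremum and the variances of $Z_\lambda$ are bounded in terms of $M$. By the Borell–TIS inequality (Adler and Taylor, 2007), so is each exponential moment of $\|Z_\lambda\|_\infty$. We write $\Lambda$ for any variable of the form $Ce^{C\|Z_\lambda\|_\infty}$. The densities of $Z_\lambda$ satisfy $\Lambda^{-1}\le f_t\le\Lambda$. In particular, $c\le q_P\le C$.

Let $\ell_t$ be the function $a_t-\int B_{tt}(\cdot,y)f_t(y)dy$, centered under $f_t$. Let $\tilde B_{st}$ be $B_{st}$, centered in its two arguments under $f_s$ and $f_t$. Then

$$
\|\ell_t\|\le\Lambda\Delta_t,\qquad \|\tilde B_{st}\|\le\Lambda\|B_{st}\|. \tag{S6}
$$

The computation in (S5), with one block of variables for each time, gives

$$
\mathcal Af_t(x)=f_t(x)\ell_t(x),\qquad [f_s(x),f_t(y)]=f_s(x)f_t(y)\tilde B_{st}(x,y). \tag{S7}
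$$

With (S4) and (S7), the interpolation formula applies to products of finitely many density values and, for $d=1$, smooth functions of values $F_t(x)$. To see this, replace the integrals by Riemann sums, integrate the finite-dimensional formula over $\lambda$, and pass to the limit by path continuity and dominated convergence. In particular, for any times $s_k$, with repetitions allowed,

$$
\frac d{d\lambda}\mathbb E\prod_kf_{s_k}(x_k)=\mathbb E\Big[\prod_kf_{s_k}(x_k)\Big\{\sum_k\ell_{s_k}(x_k)+\sum_{k<l}\tilde B_{s_ks_l}(x_k,x_l)\Big\}\Big]. \tag{S8}
$$

### S.3 Proof of Theorem 2

The objective in the definition of $G_\pi$ has Hessian $\mathbb EJ$, which is positive definite on $\mathbf 1^\perp$. It is at least $\max_i\mu_i-\pi^\top\mu$, so it is coercive there. It therefore has a unique minimizer in $\mathbf 1^\perp$, characterized by $\mathbb Ep=\pi$.

We allow $\pi$ to vary, since this is needed in S.4. Take $\Sigma_0,\Sigma_1\in\mathcal P_K$ and positive probability vectors $\pi_0,\pi_1$. Interpolate both linearly, and put $B=\Sigma_1-\Sigma_0$ and $\dot\pi=\pi_1-\pi_0$. Let $\mu_\lambda$ be the minimizer for $(\pi_\lambda,\Sigma_\lambda)$, and let $R_\lambda$ be the corresponding value of $\mathbb Epp^\top$. The objective is smooth in $(\mu,\lambda)$ by the interpolation formula, so $\mu_\lambda$ is continuously differentiable by the implicit function theorem. By (S5),

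$$
\dot\pi=\mathbb EJ(a-Bp),\qquad \frac d{d\lambda}\operatorname{tr}(R_\lambda B)=2\langle a-Bp,Bp\rangle_*+\mathbb E|\tilde B|_p^2 .
$$

Let $a^*\in\mathbf 1^\perp$ be the orthogonal projection of $Bp$ onto the constants under $\langle\cdot,\cdot\rangle_*$. The first identity becomes

$$
\dot\pi^\top b=\langle a-a^*,b\rangle_*\quad\text{for all }b\in\mathbb R^K. \tag{S9}
$$

Consequently $\langle a-Bp,Bp\rangle_*=\dot\pi^\top a^*-\|Bp-a^*\|_*^2$. If $\sigma^2$ bounds the diagonals of $\Sigma_0$ and $\Sigma_1$, Lemma S.1 gives

$$
\frac d{d\lambda}\operatorname{tr}(R_\lambda B)\ge\frac{\mathbb E|\tilde B|_p^2}{1+2\sigma^2}+2\dot\pi^\top a^* . \tag{S10}
$$

Now take $\pi_0=\pi_1=\pi$. The envelope theorem and the interpolation formula give

$$
\frac d{d\lambda}G_\pi(\Sigma_\lambda)=\tfrac12\operatorname{tr}\{(\operatorname{diag}\pi-R_\lambda)B\}.
$$

Since $B\mathbf 1=0$, the matrix $\tilde B$ vanishes only if $B=0$. By (S10), the derivative is strictly decreasing whenever $B\ne0$. This proves strict concavity.

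At $\Sigma_0=\Sigma$, the same formula shows that the criterion in the theorem has derivative zero along every segment in $\mathcal P_K$. Hence $\Sigma$ is its unique maximizer, and $\mathbb Ep=\pi$ then determines $\mu$. Finally, every logistic-normal law has a representation with $\Sigma\in\mathcal P_K$, obtained by subtracting the average of the $Z_i$. ∎

### S.4 Proofs of Theorem 3, Theorem 1 and Proposition 1

*Proof of (3).* Fix $t$ and divide $\mathcal S$ into $K$ equal cubes. Evaluate each of the two fields at the centers and subtract the average of these values. Apply S.3 to the two resulting Gaussian vectors. We use the normalized norms

$$
\|b\|^2=K^{-1}\sum_ib_i^2,\qquad \|B\|^2=K^{-2}\sum_{i,j}B_{ij}^2,
$$

and put $\eta=\|K^2(R_1-R_0)\|$. Since $\dot\pi=(R_1-R_0)\mathbf 1$,

$$
|\dot\pi^\top b|\le\eta\|b\|,\qquad |\operatorname{tr}\{(R_1-R_0)B\}|\le\eta\|B\| .
$$

We first obtain bounds along the path that do not depend on $K$. Let $\omega$ be the largest absolute coordinate of the centered Gaussian vector at $\lambda$. Its exponential moments, and $\sigma^2$, are bounded in terms of $M$. Put $\bar p_i=e^{\mu_{\lambda,i}}/\sum_je^{\mu_{\lambda,j}}$. Then

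$$
e^{-2\omega}\bar p_i\le p_i\le e^{2\omega}\bar p_i .
$$

Taking expectations gives $\bar p_i\asymp\pi_{\lambda,i}$. Also $\pi_{\lambda,i}\asymp1/K$, because this holds at both endpoints and $\pi_\lambda$ is linear. Hence $ce^{-2\omega}\le Kp_i\le Ce^{2\omega}$. For $b\in\mathbf 1^\perp$, it follows that

$$
\|b\|_*^2\ge c\|b\|^2,\qquad \|Bp\|_*^2\le\mathbb E|B|_p^2\le C\|B\|^2,\qquad \mathbb E|\tilde B|_p^2\ge c\|B\|^2 .
$$

For the last inequality, note that $B$ has zero row and column sums. Adding functions of one index can therefore only increase its unweighted norm.

In particular, $\|a^*\|\le C\|a^*\|_*\le C\|Bp\|_*\le C\|B\|$. Integrating (S10) over $\lambda$ gives $c\|B\|^2\le C\eta\|B\|$, so $\|B\|\le C\eta$.

Replace $a$ by its centered version and take $b=a-a^*$ in (S9). This gives $\|a-a^*\|\le C\eta$, and hence $\|a\|\le C\eta$. The integral of $a$ over $\lambda$ is the difference of the two discretized parameters $\theta$.

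Finally, let $K\to\infty$. By continuity and dominated convergence, the discretized $\theta$, $\Sigma$ and $K^2R$ converge uniformly to $\theta_t$, $\Sigma_{tt}$ and $r_{tt}$. This proves (3).

*Proof of (4).* Apply (S8) to $f_s(x)f_t(y)$, multiply by $B_{st}(x,y)$, and integrate over $x$ and $y$. The term containing $\tilde B_{st}$ contributes

$$
\mathbb E\iint f_sf_t\,\tilde B_{st}B_{st}=\mathbb E\iint f_sf_t\,\tilde B_{st}^2\ge c\|B_{st}\|^2 .
$$

The inequality holds because $B_{st}$ has Lebesgue integral zero in each argument. By (S6), the other terms contribute at most $C(\Delta_s+\Delta_t)\|B_{st}\|$ in absolute value. Integration over $\lambda$ gives

$$
c\|B_{st}\|\le\|r_{st}-r'_{st}\|+C(\Delta_s+\Delta_t),
$$

and (4) follows from (3).

*Proof of (5).* Apply (S8) to the product of $Nm$ densities that defines $q_P$. By (S6) and Minkowski's inequality, the derivative has $L^2$ norm at most $C\Delta$. This proves the upper bound for every $m\ge1$.

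Integrating out all draws except one from each of two visits gives $\|r-r'\|\le\|q_P-q_{P'}\|$. If $m\ge2$, retaining two draws from the same visit gives

$$
\int\|r_{tt}-r'_{tt}\|^2dt\le\|q_P-q_{P'}\|^2 .
$$

The lower bound now follows by squaring and integrating (3) and (4). ∎

*Proof of Theorem 1.* The law of the two observations determines $r_{st}(x,y)$ almost everywhere. The function $r$ is continuous by dominated convergence, so it is determined everywhere, including at $s=t$. Any two candidate laws lie in a common $\mathcal G_M$. By (3), (4) and continuity, they have the same $\theta$ and $\Sigma$. They therefore have the same mean and covariance, and coincide. ∎

*Proof of Proposition 1.* For (a), take the deterministic densities $\mathbb Ef_t$.

For (b), we use standard moment matching. Let $f_t(x)=1+\zeta(2x-1)$, with $\zeta$ random in $[-1/2,1/2]$. The law of $O$ depends only on the first $Nm$ moments of $\zeta$. The median

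$$
Q_t(1/2)=\frac12+\frac{\zeta}{2(1+\sqrt{1+\zeta^2})}
$$

is not a polynomial in $\zeta$. Hence some finite signed measure annihilates all polynomials of degree at most $Nm$ but not this function. Its positive and negative parts have equal mass. Normalizing them gives the two laws of $\zeta$. ∎

### S.5 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Since $c\le q_P\le C$, the Kullback–Leibler divergence between two laws of $O$ is comparable to $\|q_P-q_{P'}\|^2$.

Let $P_j$ be the points of the net and put $e_j=\|q_{P_j}-q_P\|$. Some net point $P_*$ has $e_*\le C\epsilon$. The variable $\log(q_{P_j}/q_{P_*})$ is bounded. Its mean is at most $Ce_*^2-ce_j^2$, and its second moment is at most $C(e_*^2+e_j^2)$.

If $e_j\ge C_1\epsilon$, with $C_1$ large, Bernstein's inequality shows that $P_j$ has likelihood at least that of $P_*$ with probability at most $\exp(-cne_j^2)$. A union bound and integration of the tail give

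$$
\mathbb E\|q_{\hat P}-q_P\|^2\le C\big[\epsilon^2+\{1+\log\mathcal N(\epsilon)\}/n\big]. \tag{S11}
$$

This holds for all $m\ge1$. For $m\ge2$, (5) converts it into the stated upper bound.

For the lower bound we follow Yang and Barron (1999). Comparison with the uniform mixture over the net shows that, under any prior on $\Theta$, the mutual information between $P$ and the sample is at most $\log\mathcal N(\epsilon)+Cn\epsilon^2$. For $\epsilon=n^{-1/(2+\gamma)}$ this is at most $C\epsilon^{-\gamma}$. A maximal $\kappa\epsilon$-separated set has log-cardinality at least $c(\kappa\epsilon)^{-\gamma}$. For small fixed $\kappa$, Fano's inequality gives a risk of at least $c\kappa^2\epsilon^2$. ∎

*Proof of Corollary 1.* Put $D=d+1$. For $\beta>D$, the Sobolev embedding theorem gives uniform Hölder bounds for $\theta$ and $\Sigma$. Dudley's entropy bound then gives $\Theta_\beta\subset\mathcal G_M$ for some $M$.

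A ball in $H^s([0,1]^k)$ has $L^2$ entropy $O(\epsilon^{-k/s})$ (Birman and Solomyak, 1967). By the trace theorem, the functions $(t,x,y)\mapsto\Sigma_{tt}(x,y)$ are bounded in $H^{\beta-1/2}([0,1]^{2D-1})$. Since $\beta>D$,

$$
\log\mathcal N(\epsilon)\lesssim\epsilon^{-D/\beta}+\epsilon^{-2D/\beta}+\epsilon^{-(2D-1)/(\beta-1/2)}\lesssim\epsilon^{-2D/\beta}.
$$

For the reverse bound, take $k\asymp h^{-D}$ translates $\psi_1,\dots,\psi_k$ of a smooth bump rescaled to width $h$. Choose them with disjoint supports, unit $L^2$ norms and zero integral in $x$. For $\Sigma_A=\sum A_{jl}\psi_j\otimes\psi_l$,

$$
\|\Sigma_A\|=\|A\|_F,\qquad \|\Sigma_A\|_{H^\beta}\le Ch^{-\beta}\|A\|_F .
$$

For an absolute constant $C_0$, at least half of all symmetric sign matrices $E$ have operator norm at most $C_0\sqrt k$. Greedy selection in Hamming distance gives $e^{ck^2}$ of these matrices with mutual Frobenius distances at least $ck$. Set $\theta=0$ and

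$$
A=c_0h^\beta k^{-1/2}\{I+E/(C_0\sqrt k)\}.
$$

These matrices are positive semidefinite. For small $c_0$ they define laws in $\Theta_\beta$, whose covariances are $ch^\beta$-separated in $L^2$. Hence $\log\mathcal N(\epsilon)\asymp\epsilon^{-2D/\beta}$, and Theorem 4 applies. Since the separation is in $\|\Sigma-\Sigma'\|$, the Fano bound holds for that loss as well. This proves (a).

If $\beta>d+3$, then $\Sigma$ is bounded in $C^2$ and $\mu$ in $C^1$. Thus $\mathbb E\|Z(t,\cdot)-Z(s,\cdot)\|^2\le C|t-s|^2$, which gives $\|r_{st}-r_{ss}\|\le C|t-s|$. Averaging over $|t-s|\le h$, for $0<h\le1$, yields

$$
\int\|r_{ss}-r'_{ss}\|^2ds\le2h^{-1}\|r-r'\|^2+Ch^2 .
$$

Optimize over $h$ and apply (3) and (4). This gives $\Delta^2\le C\|q_P-q_{P'}\|^{4/3}$. Part (b) follows from (S11) and Jensen's inequality. ∎

### S.6 Proof of Theorem 5

Use the interpolation of S.2, which preserves Assumption 3. Define

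$$
\alpha_t(x)=\int_0^xf_t\ell_t,\qquad b_{st}(x,y)=\int_0^x\!\!\int_0^yf_sf_t\tilde B_{st},\qquad b_t(x)=b_{tt}(x,x).
$$

By (S7), $\mathcal AF_t=\alpha_t$ and $[F_s(x),F_t(y)]=b_{st}(x,y)$. Moreover $b_t(0)=b_t(1)=0$, and (S6) gives

$$
\|\alpha_t\|_\infty+\|b_t\|_\infty+\|\partial_xb_t\|\le\Lambda\Delta_t .
$$

For smooth $\psi$ we have $\int Q_t\psi=\int_0^1\int_{F_t(x)}^1\psi(u)\,du\,dx$. By (S4) and integration by parts,

$$
\mathcal A\!\int Q_t\psi=-\int\{\psi(F_t)\alpha_t+\tfrac12\psi'(F_t)b_t\}\,dx=\int\psi(F_t)\{\tfrac12\partial_x(b_t/f_t)-\alpha_t\}\,dx .
$$

Thus $\mathcal AQ_t$ is represented by the function

$$
\frac{\tfrac12\partial_x(b_t/f_t)-\alpha_t}{f_t}\circ Q_t ,
$$

whose $L^2$ norm is at most $\Lambda(1+\|\partial_xZ_\lambda(t,\cdot)\|)\Delta_t$. In the same weak sense,

$$
[Q_s(u),Q_t(v)]=\frac{b_{st}\{Q_s(u),Q_t(v)\}}{f_s\{Q_s(u)\}\,f_t\{Q_t(v)\}},
$$

$$
[Q_t(u),f_s(y)]=-\frac{f_s(y)}{f_t\{Q_t(u)\}}\int_0^{Q_t(u)}f_t(x)\tilde B_{ts}(x,y)\,dx .
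$$

Both have $L^2$ norm at most $\Lambda\|B_{st}\|$.

Apply the product rule to the three functions

$$
\mathbb EQ_t(u),\qquad \mathbb E\{Q_s(u)Q_t(v)\},\qquad H(t,u,O)=\mathbb E\Big\{Q_t(u)\prod_{j,k}f_{t_j}(Y_{jk})\Big\}.
$$

Use the preceding bounds, (S6), $0\le Q_t\le1$ and Assumption 3. Each function has a $\lambda$-derivative whose $L^2$ norm, over all arguments including the times, is at most $C\Delta$. The identities, integrated over $\lambda$, hold against products of smooth test functions and hence in $L^2$. So each of the three functions changes by at most $C\Delta$ between $P$ and $P'$.

The first two functions give the bounds for the barycenter and for $\mathcal C$. The eigenfunction bound follows from $\|\phi_k-\phi'_k\|\le2\sqrt2\,\delta_k^{-1}\|\mathcal C-\mathcal C'\|$ (Bosq, 2000, Lemma 4.3).

Finally, $\tilde Q_P=H/q_P$ takes values in $[0,1]$, so

$$
|\tilde Q_{P'}-\tilde Q_P|\le\frac{|H'-H|+|q_{P'}-q_P|}{q_{P'}} .
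$$

Since $\tilde Q_{P,t}=\mathbb E_P(Q_t\mid O)$, the excess prediction risk equals $\mathbb E_P\int\|\tilde Q_{P',t}-\tilde Q_{P,t}\|^2dt$. The density of $O$ is bounded and $q_{P'}\ge c$, so this is at most $C\Delta^2$. ∎

## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

Aitchison, J. and Shen, S. M. (1980). Logistic-normal distributions: some properties and uses. *Biometrika* 67, 261–272.

arXiv:2612.35086 (2026). Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes.

Auffinger, A. and Chen, W.-K. (2016). The Legendre structure of the Parisi formula. *Comm. Math. Phys.* 348, 751–770.

Berry, S. T. (1994). Estimating discrete-choice models of product differentiation. *RAND J. Econ.* 25, 242–262.

Bigot, J., Gouet, R., Klein, T. and López, A. (2017). Geodesic PCA in the Wasserstein space by convex PCA. *Ann. Inst. H. Poincaré Probab. Statist.* 53, 1–26.

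Birman, M. Sh. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73, 331–355.

Blei, D. M. and Lafferty, J. D. (2007). A correlated topic model of *Science*. *Ann. Appl. Statist.* 1, 17–35.

Bosq, D. (2000). *Linear Processes in Function Spaces*. Springer.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 366–389.

Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214, 410–427.

Dubey, P. and Müller, H.-G. (2020). Functional models for time-varying random objects. *J. R. Statist. Soc. B* 82, 275–327.

Hall, P., Müller, H.-G. and Yao, F. (2008). Modelling sparse generalized longitudinal observations with latent Gaussian processes. *J. R. Statist. Soc. B* 70, 703–723.

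Hörmander, L. (1965). $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Math.* 113, 89–152.

Lenk, P. J. (1988). The logistic normal distribution for Bayesian, nonparametric, predictive densities. *J. Amer. Statist. Assoc.* 83, 509–516.

Leonard, T. (1978). Density estimation, stochastic processes and prior information. *J. R. Statist. Soc. B* 40, 113–146.

Møller, J., Syversveen, A. R. and Waagepetersen, R. P. (1998). Log Gaussian Cox processes. *Scand. J. Statist.* 25, 451–482.

Panaretos, V. M. and Zemel, Y. (2016). Amplitude and phase variation of point processes. *Ann. Statist.* 44, 771–812.

Peng, J., Stijven, F., Wang, L. and Gilbert, P. B. (2026). Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096.

Petersen, A. and Müller, H.-G. (2016). Functional data analysis for density functions by transformation to a Hilbert space. *Ann. Statist.* 44, 183–218.

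Steyer, L. and Greven, S. (2023). Principal component analysis in Bayes spaces for sparsely sampled density functions. arXiv:2309.11352.

Wu, S., Müller, H.-G. and Zhang, Z. (2013). Functional data analysis for point processes with rare events. *Statist. Sinica* 23, 1–23.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1564–1599.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *J. Amer. Statist. Assoc.* 100, 577–590.

Zhou, H. and Müller, H.-G. (2023). Functional principal component analysis for distribution-valued processes. arXiv:2310.20088.
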